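# Who Should Play Next? Near-Optimal Max Discovery from a Known Partial Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Next Votes Problem of Guo, Parameswaran and Garcia-Molina: given some pairwise comparisons and a budget of $b$ more, which should be requested in order to identify the maximum? Assuming a uniform prior and error-free comparisons, we solve the problem up to absolute constant factors, for every budget and every set of earlier comparisons. We show that no adaptive strategy with $b$ votes does better than a knockout among the $6b+2$ likeliest winners. For votes submitted in one batch, we give an explicit strategy whose success and error probabilities are both within constant factors of optimal. Both results rest on a new inequality for linear extensions, and both strategies can be run in randomized polynomial time. If the new votes are noisy, with fixed accuracy, we approximate the optimal success probability within $O(1)$ adaptively and within $O(\log\log b)$ in one batch. If the earlier evidence is noisy, we show that the knockout bound can fail exponentially.

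## 1. INTRODUCTION

Suppose that a crowdsourcing system must pick the best of a million photographs. Many pairs have already been compared, in an irregular pattern, and there is money left for a thousand more comparisons, or *votes*. The obvious plan is to let the favorites play each other.

It is not clear that the obvious plan is any good. A vote between two photographs that have already lost still tells us about everything that beat them, so one such vote can change the chances of thousands of contenders. A sequence of $b$ votes has up to $2^b$ outcomes, and a clever strategy might search among exponentially many contenders, while a knockout examines only $b+1$. For sorting from partial information, this kind of search is always possible [12].

Guo, Parameswaran and Garcia-Molina [9] posed this question as the *Next Votes Problem*, and distinguished two ways of spending the budget:

- *Adaptive*: each vote may depend on the earlier answers.
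- *One-shot*: all votes are submitted together.

They studied the one-shot version, gave hardness results for its exact solution, and compared four heuristics by simulation. We know of no approximation guarantee for either version.

In this paper we determine the optimum of both versions, up to constant factors, when the earlier evidence is an arbitrary partial order that is known to be correct. Let $q_1\ge q_2\ge\cdots$ be the probabilities that the objects are the maximum, under the uniform prior conditioned on the evidence. Let $Q_k=q_1+\cdots+q_k$. Our contributions are as follows, with the first four assuming error-free new votes.

- We prove that a single comparison has a bounded total effect on all the $q_i$, whatever the size and shape of the partial order (Theorem 1).
- We show that the optimal adaptive success probability lies between $Q_{b+1}$ and $Q_{6b+2}$ (Theorem 2).
- We show that requesting the $b$ pairs $i<j$ with the largest values of $q_iq_j/Q_{j-1}$ is a constant-factor optimal one-shot strategy, for success and for error (Theorem 3).
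- We analyze the heuristics of [9], run with exact scores. Complete Tournament is within a factor $O(\log b)$ of optimal, and this is tight. The other three can lose a factor $\Omega(\sqrt b/\log b)$ (Theorem 4).
- We implement our strategies in polynomial time and extend the success guarantees to noisy new votes, losing a factor $O(\log\log b)$ in the one-shot case (Theorems 5 and 6).

We do not solve the problem for arbitrary noisy initial evidence. There the obvious plan can be exponentially wasteful (Theorem 7).

## 2. ADAPTIVE NEXT VOTES PROBLEM

### 2.1 Problem Setup

**Objects and Evidence:** We are given a partial order $P$ on $n$ objects, where $u\succ v$ means that $u$ is known to be greater than $v$. The true ranking is uniform among the $e(P)$ linear extensions of $P$. This is the posterior of [9] for worker accuracy $p=1$. We write $P-i$ for $P$ with object $i$ deleted.

**Scores:** The *score* $q_i$ is the probability that object $i$ is the maximum. We number the objects so that $q_1\ge\cdots\ge q_n$, and set $Q_0=0$ and $Q_k=1$ for $k>n$. An object is a *candidate* if nothing is known to be greater. The candidates are exactly the objects of positive score.

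A connected component of $P$ with $c$ objects contains the maximum with probability $c/n$. For example, if eight objects form separate groups of sizes $4,2,1,1$, each with a known winner, the positive scores are $\frac12,\frac14,\frac18,\frac18$.

**Voting:** A vote compares any two objects, candidates or not. Until Section 4.2, all votes are answered correctly.

> **PROBLEM 1 (ADAPTIVE NEXT VOTES).** *Given $P$ and $b$, request at most $b$ votes, one at a time, and then name the maximum. Let $A(b)$ be the best possible success probability.*

**Representation:** The *order polytope* $\mathcal K(P)$ is the set of $y\in[0,1]^n$ with $y_u\le y_v$ whenever $u\succ v$. Greater objects thus have smaller coordinates. Its volume is $e(P)/n!$, and sorting a uniform point $y$ gives a uniform linear extension [16].

The *ceiling* of a candidate $i$ is
$$m_i=\min\big(\{y_v:i\succ v\}\cup\{1\}\big).$$
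It is a concave function of the coordinates of the non-candidates. Given those coordinates, the candidates' coordinates are independent, with $y_i$ uniform on $[0,m_i]$. For distinct candidates $i,j$, integrating out $y_i$ and $y_j$ gives
$$h_i:=E\Big[\frac1{m_i}\Big]=\frac{\operatorname{vol}\mathcal K(P-i)}{\operatorname{vol}\mathcal K(P)}=nq_i,\tag{1}$$
$$h_{ij}:=E\Big[\frac1{m_im_j}\Big]=\frac{\operatorname{vol}\mathcal K(P-i-j)}{\operatorname{vol}\mathcal K(P)}=n(n-1)\Pr[i\text{ first},\,j\text{ second}].\tag{2}$$
We call $h_i$ the *rate* of $i$, and give non-candidates rate 0. The rate of $j$ in $P-i$ is $h_{ij}/h_i$.

### 2.2 The Effect of One Vote

**Preliminaries:** We use two known results.

**FACT 1** (Chan and Pak [5, Theorem 1.1]; the lower bound is a case of Fishburn's inequality [7]). *For $n>2$ and distinct candidates $i,j$,*
$$\frac n{n-1}\le\frac{e(P)\,e(P-i-j)}{e(P-i)\,e(P-j)}\le2.$$
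*Hence $h_ih_j\le h_{ij}\le2h_ih_j$, which also holds trivially for $n=2$.*

**FACT 2** (Brunn–Minkowski; see [14]). *If $C$ is a convex set of pairs $(y,\theta)$ with bounded sections, then $\operatorname{vol}\{y:(y,\theta)\in C\}$ is a log-concave function of $\theta$.*

Let $M(P)$ be the matrix, indexed by the candidates, with $M_{ii}=h_i^2$ and $M_{ij}=h_ih_j-h_{ij}$ for $i\ne j$.

**LEMMA 1.** *For every real vector $c$, we have $0\le c^TM(P)c\le2\sum_ic_i^2h_i^2$.*

PROOF. For $\theta\ge0$, enlarge $\mathcal K(P)$ by letting each candidate's coordinate range over $[-\theta_i,m_i]$. The ceilings are concave, so the resulting set of pairs $(y,\theta)$ is convex. Its section at $\theta$ has volume
$$V(\theta)=V(0)\,E\prod_i(1+\theta_i/m_i).$$
This is a polynomial of degree one in each variable. By Equations 1 and 2, the Hessian of $\log V$ at $0$ is $-M$. Fact 2 and continuity of the Hessian give $c^TMc\ge0$.

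Let $\bar c_i=|c_i|$. The off-diagonal entries of $M$ are nonpositive by Fact 1, so
$$c^TMc+\bar c^TM\bar c=2\sum_ic_i^2h_i^2+\sum_{i\ne j}(c_ic_j+|c_ic_j|)M_{ij}\le2\sum_ic_i^2h_i^2.$$
Since $\bar c^TM\bar c\ge0$, the upper bound follows. □

Our main inequality comes from applying the lower bound before a vote and the upper bound after it.

**THEOREM 1.** *(One-Vote Inequality) Compare two objects $u,v$ that are incomparable in $P$, and let the random variable $q_i'$ be the score of $i$ given the answer. Then*
$$\sum_{\text{candidates }i\notin\{u,v\}}\frac{\operatorname{Var}(q_i')}{E[q_i'^2]}\le2,\qquad\sum_{\text{all candidates }i}\frac{\operatorname{Var}(q_i')}{E[q_i'^2]}\le3.$$

PROOF. Let $P'$ be the random partial order after the vote, and use primes for its quantities. Let $J$ be the set of candidates other than $u,v$. All of them remain candidates in $P'$.

By Equations 1 and 2, $h_i$ and $h_{ij}$ are fixed multiples of probabilities. Hence $h_i=Eh_i'$ and $h_{ij}=Eh_{ij}'$ for distinct $i,j\in J$. On the rows and columns of $J$ we therefore have
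$$E[M(P')]-M(P)=\operatorname{Cov}(h').$$
The vote has only two outcomes, so $\operatorname{Cov}(h')=zz^T$ for a vector $z$ with $z_i^2=\operatorname{Var}(h_i')$. Lemma 1 gives
$$(c^Tz)^2\le E[c^TM(P')c]\le2\sum_{i\in J}c_i^2E[h_i'^2].$$
Take $c_i=z_i/E[h_i'^2]$. If $S$ is the first sum in the theorem, this reads $S^2\le2S$, so $S\le2$.

Let $\alpha$ be the probability that $u$ wins the vote. If $u$ is a candidate, then $q_u'$ equals $q_u/\alpha$ with probability $\alpha$ and is zero otherwise, so its term is $1-\alpha$. Likewise, if $v$ is a candidate, its term is $\alpha$. These two terms add at most 1. □

### 2.3 Knockout Strategy

The *Knockout strategy* spends $b$ votes to find the greatest of objects $1,\dots,b+1$. It succeeds with probability $Q_{b+1}$.

**THEOREM 2.** *(Adaptive Votes) For every $P$, a strategy that requests at most $b$ error-free votes in expectation succeeds with probability at most $Q_{\lceil6b\rceil+2}$. In particular, for integer $b$,*
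$$Q_{b+1}\le A(b)\le Q_{6b+2}\le6Q_{b+1}.$$

PROOF. Define
$$f(x)=\begin{cases}x&0\le x\le1,\\ x-(x-1)^2/2&1\le x\le2,\\ 3/2&x\ge2.\end{cases}$$
This function is concave, its derivative is 1-Lipschitz, and $\min(x,1)\le f(x)\le\min(x,3/2)$.

Let $\ell$ be the tangent to $f$ at $x_0>0$. We claim that $\ell(x)-f(x)\le2(x/x_0-1)^2$ for all $x\ge0$. If $x_0\le2$, this follows from $\ell(x)-f(x)\le(x-x_0)^2/2$. If $x_0>2$, the difference is zero for $x\ge2$, and is at most $2(1-x/2)^2\le2(1-x/x_0)^2$ for $x<2$.

Given a bounded random variable $X\ge0$ with $EX>0$, take $x_0=E[X^2]/EX$. Since $f(EX)\le\ell(EX)=E\ell(X)$,
$$f(EX)-Ef(X)\le2E\big[(X/x_0-1)^2\big]=2\,\frac{\operatorname{Var}X}{E[X^2]}.\tag{3}$$

Let $k=\lceil6b\rceil+2$. We may assume $Q_k<1$, so that the initial score $\lambda=q_k$ is positive. Keeping $\lambda$ fixed, we track the potential
$$\Psi=\sum_if(q_i/\lambda)$$
as the scores change. Initially,
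$$\lambda\Psi\ge\sum_i\min(q_i,\lambda)=k\lambda+1-Q_k.$$

We may drop votes whose answers are already implied, so the number of votes is bounded. After any history, the ranking is uniform among the linear extensions of the current partial order. By Theorem 1 and Equation 3, each vote lowers $\Psi$ by at most 6 in conditional expectation. The total expected decrease is therefore at most $6b$.

If the strategy finally names object $a$, its conditional error probability, in terms of the final scores, is $\sum_{i\ne a}q_i\ge\lambda(\Psi-3/2)$. Its overall error probability is thus at least
$$1-Q_k+\lambda(k-6b-3/2)\ge1-Q_k.$$
Finally, $Q_{6b+2}\le6Q_{b+1}$ because the initial scores are sorted. □

Let $k(\delta)$ be the size of the smallest set that contains the maximum with probability at least $1-\delta$. Theorem 2 determines the cost of every confidence level:

> For every partial order, the least expected number of comparisons that finds the maximum with error probability at most $\delta$ lies between $(k(\delta)-3)/6$ and $k(\delta)-1$.

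Knockout is not always exactly optimal. Take two disjoint copies of a partial order in which four candidates lie above a long chain, and let $b=4$. Knockout succeeds with probability $5/8$. Instead, compare the heads of the two chains, and run a knockout among the four candidates above the winner. This succeeds when at least four of the eight positions after the maximum come from the maximum's own copy. As the chains grow, that probability tends to $163/256>5/8$.

## 3. ONE-SHOT NEXT VOTES PROBLEM

We now turn to the version studied in [9].

> **PROBLEM 2 (ONE-SHOT NEXT VOTES).** *Given $P$ and $b\ge1$, request a batch of at most $b$ votes, and name the maximum after seeing all the answers. Let $N(b)$ be the best possible success probability.*

### 3.1 Staircase Strategy

Give each pair of candidates $i<j$ the weight
$$w_{ij}=\frac{q_iq_j}{Q_{j-1}}.$$

**Strategy 1** Staircase

**Require:** sorted scores $q$, budget $b$
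**Ensure:** *ans* = predicted maximum object

1. Let $G^*$ be the $b$ heaviest pairs, or all pairs if there are fewer. Break ties in favor of smaller $i+j$.
2. Submit $G^*$ and set *ans* ← 1.
3. For $j=2,3,\dots,n$: if $(\textit{ans},j)\in G^*$ and $j$ won that vote, set *ans* ← $j$.

The weights are nonincreasing in both indices. Hence $G^*$ is *closed downward*: if it contains $(i,j)$, it contains every pair $i'<j'$ with $i'\le i$ and $j'\le j$. Define
$$F(b)=q_1+\sum_{(i,j)\in G^*}w_{ij}.$$
Since $\sum_{i<j}w_{ij}=q_j$ for each candidate $j\ge2$, the omitted pairs have total weight $1-F(b)$.

In our eight-object example, the three heaviest pairs are $(1,2)$, $(1,3)$ and $(1,4)$, with weights $\frac14$, $\frac1{12}$ and $\frac1{14}$, so three votes form a star. When all scores are equal, the strategy builds a round robin.

**THEOREM 3.** *(One-Shot Votes) For every $P$ and $b\ge1$, with error-free votes, the success probability $S(b)$ of the Staircase strategy satisfies*
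$$\frac{F(b)}{16}\le S(b)\le N(b)\le42\,F(b),$$
$$\frac{1-F(b)}6\le1-N(b)\le1-S(b)\le4\,(1-F(b)).$$

The theorem follows from Lemmas 3, 4 and 5 below. We have not optimized the constants.

### 3.2 Performance of the Strategy

For a set $R$ of candidates, write $h(R)=\sum_{l\in R}h_l$.

**LEMMA 2.** *Let $i\ne j$ be candidates and let $s,t>0$.*

*(a) $\Pr[y_i\le s]\le h_is$ and $\Pr[y_i\le s,\,y_j\le s]\le2h_ih_js^2$.*

*(b) $\Pr[y_l>s\text{ for all }l\in R]\le e^{-h(R)s}$.*

*(c) $\Pr[m_i\le s]\le h_i^2s^2$ and $E(1/m_i-t)_+\le h_i^2/t$.*

*(d) If $i\in R$, then $\dfrac{h_i}{8h(R)}\le\Pr[i\text{ is the greatest in }R]\le\dfrac{2h_i}{h(R)}$.*

PROOF. (a) Given the non-candidates' coordinates, the two probabilities are at most $s/m_i$ and $s^2/(m_im_j)$. Take expectations and use Fact 1.

(b) This probability is $g(s)=E\prod_{l\in R}(1-s/m_l)_+$. It is log-concave by Fact 2, and $g(0)=1$. By dominated convergence, its right derivative at 0 is $-h(R)$. Hence $\log g(s)\le-h(R)s$.

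(c) For $R=\{i\}$, the right derivative of $g$ is $-E[\mathbf 1(m_i>s)/m_i]$. Log-concavity makes $-g'/g$ nondecreasing where $g>0$. With part (a), this gives
$$E[\mathbf 1(m_i>s)/m_i]\ge h_ig(s)\ge h_i(1-h_is),$$
where the first inequality is trivial if $g(s)=0$. So $E[\mathbf 1(m_i\le s)/m_i]\le h_i^2s$. Both claims follow, the second with $s=1/t$.

(d) By (b), $\Pr[y_i\le s]\ge h_is-h_i^2s^2/2$. By (a), the probability that $i$ is the only member of $R$ with coordinate at most $s$ is then at least $h_is(1-2h(R)s)$. Taking $s=1/(4h(R))$ gives the lower bound.

The upper bound is trivial unless $h_i<h(R)/2$. In that case, integrating out $y_i$ bounds the probability by $h_i\,E_{P-i}[\min_{l\in R-i}y_l]$. By Fact 1, deleting $i$ does not lower the rate of any other candidate. Part (b), applied in $P-i$, bounds the expectation by $1/(h(R)-h_i)\le2/h(R)$. □

For candidates $i<j$, let $\pi_{ij}$ be the probability that $j$ is the maximum and $i$ is the greatest of $1,\dots,j-1$. Given that $j$ is the maximum, the other objects form a uniform linear extension of $P-j$. By Fact 1, the rates of $1,\dots,j-1$ there are between one and two times their rates in $P$. Lemma 2(d) therefore gives
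$$w_{ij}/16\le\pi_{ij}\le4w_{ij}.\tag{4}$$
This holds for any numbering of the candidates, sorted or not.

**LEMMA 3.** *$S(b)\ge F(b)/16$ and $1-S(b)\le4(1-F(b))$.*

PROOF. The strategy succeeds if object 1 is the maximum. It also succeeds on the event defining $\pi_{ij}$ whenever $(i,j)\in G^*$. Indeed, by downward closure $i$ was compared with every earlier object, so *ans* becomes $i$. It remains $i$ until $j$ replaces it, and never changes again.

These events, taken over all pairs, together with the event that object 1 is the maximum, partition the sample space. So the success probability is at least $q_1+\sum_{(i,j)\in G^*}\pi_{ij}$, and the error probability is at most $\sum_{(i,j)\notin G^*}\pi_{ij}$. Apply Equation 4. □

### 3.3 Limits on Every Batch

**Success Probability:** An arbitrary batch may involve non-candidates, and may raise the scores of objects that it never touches. We handle the first issue by charging votes to candidates, and the second with Theorem 1.

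**LEMMA 4.** *$N(b)\le42F(b)$.*

PROOF. Let $k$ be the largest integer with $\binom k2\le b$, so that $b\le k^2$. If there are at most $k$ candidates, then $F(b)=1$ and we are done. Otherwise call candidates $1,\dots,k$ *heavy* and the other candidates *light*. Put $H=nQ_k$ and $\eta=h_k\le H/k$. The pairs of heavy candidates have total weight $Q_k-q_1$, so
$$b\eta^2\le H^2\quad\text{and}\quad H\le nF(b).\tag{5}$$

Fix a batch $G$. Let $Z$ be its answers, $P_Z$ the resulting partial order, and $h_i(Z)$ the rate of $i$ in $P_Z$. The best guess succeeds with probability $\frac1nE\max_ih_i(Z)$, where $i$ ranges over the candidates of $P$.

Let $m_i^G$ be the minimum of $m_i$ and the coordinates of the opponents of $i$ in $G$. Put $X_i=\mathbf 1(y_i<m_i^G)/m_i^G$. Then
$$h_i(Z)=E[X_i\mid Z].\tag{6}$$
Indeed, if $i$ lost a vote, both sides vanish. Otherwise $i$ is a candidate of $P_Z$, its ceiling on $\mathcal K(P_Z)$ equals $m_i^G$, and this is Equation 1.

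Let $I$ contain the heavy candidates and all candidates that appear in $G$. Let $J$ contain the remaining candidates.

*Step 1: candidates in $I$.* By Equation 6, $E\max_Ih_i(Z)\le E\max_IX_i$.

For each object $u$, choose a candidate $\sigma(u)$ equal to or above $u$ in $P$. Let $G'$ be the set of pairs $\{\sigma(u),\sigma(v)\}$ with $\{u,v\}\in G$ and $\sigma(u)\ne\sigma(v)$. Then $|G'|\le b$.

Suppose that $X_i>t$, and put $s=1/t$. Then $y_i<s$, and either $m_i<s$ or some opponent $u$ has $y_u<s$. In the latter case, $m_i<s$ if $\sigma(u)=i$, and $y_{\sigma(u)}<s$ otherwise. So $\max_IX_i>t$ implies that some $i\in I$ has $m_i<s$, or that some pair of $G'$ has both coordinates below $s$. Lemma 2 and Equation 5 bound these possibilities as follows.

- Ceilings contribute at most $s^2\sum_Ih_i^2\le s^2(H^2+2b\eta^2)\le3H^2s^2$.
- Pairs of heavy candidates contribute at most $H^2s^2$.
- Pairs of light candidates contribute at most $2b\eta^2s^2\le2H^2s^2$.
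- If a heavy $i$ has $d_i$ light partners in $G'$, of total rate $B_i$, these pairs contribute at most $\min(h_is,\,2h_iB_is^2)$.

Integrate over $t\ge H$, splitting the last term at $t=H+B_i$. This gives
$$E\max_IX_i\le H+6H+\sum_{i\le k}h_i\big(\ln(1+B_i/H)+2\big).$$
The scores are sorted, so
$$\ln(1+B_i/H)\le\ln\frac{Q_{k+d_i}}{Q_k}\le\sum_{j=k+1}^{k+d_i}\frac{q_j}{Q_{j-1}}.$$
As $\sum_id_i\le b$, the logarithmic terms total at most $n$ times the weight of $b$ pairs. Hence
$$E\max_Ih_i(Z)\le9H+nF(b).\tag{7}$$

*Step 2: candidates in $J$.* Reveal the answers one at a time. For $i\in J$, let $h_i^r$ be the rate after $r$ answers. Throughout, $i$ remains a candidate with ceiling $m_i$, so $h_i^r$ is the martingale of conditional expectations of $1/m_i$.

Condition on the first $r$ answers. Suppose that an outcome $D$ of the next vote has probability $\alpha>0$ and leads to rate $x$. Lemma 2(c), with $t=h_i^r/\sqrt\alpha$, gives
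$$\alpha x=E[\mathbf 1_D/m_i]\le\alpha t+(h_i^r)^2/t=2\sqrt\alpha\,h_i^r.$$
So $\alpha x^2\le4(h_i^r)^2$. Adding the two outcomes gives $E[(h_i^{r+1})^2]\le8(h_i^r)^2$. By Theorem 1, the conditional variances satisfy
$$\sum_{i\in J:\ h_i^r\le2\eta}\operatorname{Var}(h_i^{r+1})\le2\cdot8\cdot(2\eta)^2=64\eta^2.$$

Let $D_i$ be the event that $h_i^r$ ever exceeds $2\eta$. Let $\tau_i$ be the first time it does, or the final time if it never does. Martingale increments are orthogonal, so
$$\sum_{i\in J}E\big[(h_i^{\tau_i}-h_i)^2\big]\le64b\eta^2\le64H^2.$$
Since $h_i\le\eta$, on $D_i$ we have $h_i^{\tau_i}\le2(h_i^{\tau_i}-h_i)$. Therefore
$$\sum_{i\in J}E\big[(h_i^{\tau_i})^2\mathbf 1_{D_i}\big]\le256H^2.$$

Take $t=16H\ge2\eta$. Then $(h_i(Z)-t)_+$ vanishes outside $D_i$. Given the answers up to $\tau_i$, its expectation is at most $(h_i^{\tau_i})^2/t$, by Jensen's inequality and Lemma 2(c). Hence
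$$E\max_Jh_i(Z)\le t+\sum_{i\in J}E(h_i(Z)-t)_+\le t+256H^2/t=32H.\tag{8}$$

Equations 5, 7 and 8 give $E\max_ih_i(Z)\le41H+nF(b)\le42nF(b)$. □

**Error Probability:** A batch cannot order the top two objects if both are candidates and it does not compare them.

**LEMMA 5.** *$1-N(b)\ge(1-F(b))/6$.*

PROOF. We may assume that the strategy is deterministic. Suppose that it does not compare candidates $i$ and $j$. Swapping the first two positions matches the linear extensions that begin $i,j$ with those that begin $j,i$. Matched extensions give the same answers, so the strategy errs on at least one of them. This contributes error at least $h_{ij}/(n(n-1))\ge q_iq_j$. Different pairs contribute disjoint events.

Let $G_0$ be the $b$ pairs of candidates with the largest products $q_iq_j$, with ties broken as in Strategy 1. It is closed downward, and
$$1-N(b)\ge U:=\sum_{(i,j)\notin G_0}q_iq_j.$$
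Let $r$ be the least index with $Q_r\ge1/4$.

If $G_0$ contains all pairs within $\{1,\dots,r\}$, every omitted pair has $w_{ij}\le4q_iq_j$. Since $G^*$ omits the least possible weight, $1-F(b)\le4U$.

Otherwise $r\ge2$ and $q_1<1/4$, and by downward closure $G_0$ omits every pair with $r-1\le i<j$. With $\mu=1-Q_{r-2}>3/4$, we get $U\ge\mu(\mu-q_1)/2\ge3/16$. So $1-F(b)\le1\le6U$. □

This completes the proof of Theorem 3.

### 3.4 Heuristic Strategies

The four heuristics of [9] are the following.

- *Paired* compares 1 with 2, 3 with 4, and so on.
- *Max* compares object 1 with the next $b$ objects.
- *Greedy* takes the $b$ pairs with the largest products of scores.
- *Complete Tournament* runs the largest affordable round robin among the top objects, and spends the leftover votes comparing the next object with them.

Staircase selects its votes as Greedy does, except for the divisor $Q_{j-1}$. To compare the strategies, we split $F(b)$ into parts.

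**LEMMA 6.** *Let $k\ge1$ and $\rho\ge1$. Let $W$ be the largest total weight of at most $b/\rho$ pairs with $i\le k<j$. Then*
$$F(b)\le(2+b/k^2+\ln\rho)\,Q_k+W.$$

PROOF. The term $q_1$ and the pairs of $G^*$ with $j\le k$ total at most $Q_k$. Each pair with $i>k$ has weight at most $q_k^2/Q_k\le Q_k/k^2$.

By downward closure, the other pairs are $(i,k+l)$ for $i\le k$ and $1\le l\le d_i$, where $\sum_id_i\le b$. Those with $l\le d_i/\rho$ total at most $W$. Since $w_{i,k+l}\le q_i/l$, the remaining pairs at $i$ total at most $q_i(1+\ln\rho)$. □

**THEOREM 4.** *(Heuristics) Give the heuristics exact scores, error-free votes, and the best final guess. Complete Tournament succeeds with probability $\Omega(N(b)/\log b)$ for every $P$ and $b\ge2$, and this is tight. For some $P$, each of Paired, Max and Greedy succeeds with probability only $O(N(b)\log b/\sqrt b)$.*

PROOF. Let $k$ be the largest integer with $\binom k2\le b$. Complete Tournament achieves at least $Q_k$. Lemma 6 with $\rho=b+1$ gives $F(b)\le(3+\ln(b+1))Q_k$, and Theorem 3 gives the guarantee.

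For tightness, take a chain of $k$ objects and $b$ isolated objects. Complete Tournament leaves no component larger than $2k$, so it achieves at most $2k/n$. The star at object 1 shows that $F(b)\ge(k/n)\ln(1+b/k)$.

For the last claim, take a chain of two objects and $2b$ isolated objects. Here $N(b)\ge Q_k\ge\sqrt b/n$. Paired leaves components of size at most 3, so it achieves at most $3/n$. Max and Greedy both request a star at object 1. Exactly $r$ of its $b$ leaves win with probability
$$\frac{2(b+1-r)}{(b+1)(b+2)}\le\frac2{b+2},$$
and the top score is then $(b+2)/(n\max(r,1))$. Summing over $r$ gives success probability at most $(4+2\ln b)/n$. □

This agrees with the experiments of [9], which favored Complete Tournament.

## 4. COMPUTATION AND NOISE

### 4.1 Computational Complexity

Computing exact scores would let us count linear extensions, which is #P-hard [3]. However, a linear extension can be sampled to within total variation distance $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$ [4].

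**THEOREM 5.** *(Efficiency) Knockout and Staircase can be run in randomized time polynomial in $n$ and $b$, losing only absolute constant factors in the bounds on their success and error probabilities.*

PROOF. Assume $n\ge2$. Every candidate has $q_i\ge1/n$, by Equation 1. By Chernoff's bound, $O(n\log n)$ samples therefore estimate all the candidates' scores within a factor 2, except with probability $n^{-2}$. Raise any candidate's estimate below $1/n$ to $1/n$, and run the strategies on the estimates.

Suppose that the estimates are accurate. The $j$th largest estimate is within a factor 2 of $q_j$, and also of the true score of the object it belongs to. This proves the claim for Knockout. For Staircase, the estimated weights are within constant factors both of the $w_{ij}$ and of the true weights in the estimated numbering. The selected batch is closed downward, maximizes the included estimated weight, and minimizes the omitted estimated weight. Since Equation 4 holds in any numbering, the proof of Lemma 3 applies.

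Inaccurate estimates add at most $n^{-2}$ to the error. Each error bound is either at least $n^{-2}$ or zero. If it is zero, the budget covers all candidates or all their pairs, and the strategy is correct whatever the estimates. □

### 4.2 Noisy New Votes

Now keep $P$ exact, but let each new vote be correct independently with a known, fixed probability $p\in(1/2,1)$. An error-free vote can simulate a noisy one, so $A(b)$ and $N(b)$ remain upper bounds on the success probability. Constants in this section depend on $p$.

We need a noisy substitute for the round robin. The following is a version of the Iterative heuristic of [9], with fresh votes in each stage as in [13].

**LEMMA 7.** *For every ranking, a randomized batch of $O(k^2)$ noisy votes finds the greatest of $k$ objects with probability at least $1/2$, in polynomial time.*

PROOF. Put $\gamma=2p-1$ and $c=1000/\gamma^2$. The stage sizes start at $k$ and follow $r\mapsto\lfloor3r/4\rfloor$ until one object remains. Over the stages with $r\ge2$, we have $\sum r^{-1/2}<6$.

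For each such stage and each object, draw $L=\lceil ck/\sqrt r\rceil$ opponents independently and uniformly from all $k$ objects. Request one vote per draw, ignoring self-draws. This is a single batch of at most $12ck^2$ votes.

In the stage with $r$ survivors, each survivor tallies its wins minus losses against other survivors, using only its own draws for that stage. The $\lceil r/4\rceil$ lowest tallies are eliminated. The survivors entering a stage are independent of that stage's draws and votes.

Each tally has variance at most $Lr/k$. The greatest survivor has mean $\mu=\gamma L(r-1)/k$, and the lowest $\lceil r/2\rceil$ survivors have nonpositive means. By Chebyshev's inequality, a tally deviates from its mean by $\mu/2$ or more with probability at most $\delta_r=16/(\gamma^2c\sqrt r)$.

The greatest survivor is eliminated only if its own tally deviates or at least $r/4$ tallies do. By Markov's inequality, this has probability at most $5\delta_r$. The sum over all stages is less than $1/2$. □

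**THEOREM 6.** *(Noisy New Votes) Let $P$ be exact and let new votes have fixed accuracy $p>1/2$. There are randomized polynomial-time strategies with $b$ votes that succeed with probability $\Omega(A(b))$ adaptively, and with probability $\Omega(N(b)/\log\log(b+16))$ in one batch.*

PROOF. If $b$ is below a constant, name object 1. This suffices because $N(b)\le A(b)\le(6b+2)q_1$. So let $b$ be large.

Feige et al. [6] find the greatest of $k$ objects with probability at least $1/2$ using $O(k)$ adaptive noisy votes. Apply their algorithm to the top $k=\Theta(b)$ candidates. The success probability is at least $Q_k/2=\Omega(Q_{6b+2})$, and Theorem 2 gives the first claim.

For one batch, spend half the budget on Lemma 7 for the top $k=\Theta(\sqrt b)$ candidates. If this covers all candidates, we are done. Otherwise choose an odd $\nu=O(\log b)$ such that a majority of $\nu$ votes errs with probability at most $1/(2b)$. Let $\Gamma$ be the $\lfloor b/(2\nu)\rfloor$ heaviest pairs with $i\le k<j$, and let $W$ be their total weight. Request $\nu$ votes on each pair of $\Gamma$.

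Let $i$ be the object returned by Lemma 7. Name the smallest $j$ with $(i,j)\in\Gamma$ that beats $i$ by majority, or name $i$ if there is none.

For every ranking, with probability at least $1/4$, both Lemma 7 and all the majorities are correct. The guess is then right if the maximum is among $1,\dots,k$. It is also right on the event defining $\pi_{ij}$, for each $(i,j)\in\Gamma$. By Equation 4, the success probability is at least $(Q_k+W/16)/4$.

Lemma 6 with $\rho=2\nu$ gives $F(b)\le O(\log\log b)\,Q_k+W$, and Theorem 3 gives the second claim. Using estimated scores costs only constant factors, as in Theorem 5. □

### 4.3 Noisy Initial Evidence

**Reliable Consensus:** Suppose that the initial votes were noisy, but were repeated so that all majorities are correct with probability at least $1-\delta$. Let $P$ be generated by the true outcomes of the voted pairs. The likelihood of the votes depends on the ranking only through these outcomes. So, given the votes and $P$, the ranking is a uniform linear extension of $P$.

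Our upper bounds, averaged over $P$, therefore apply to every strategy that sees the raw votes. Our strategies, run on the majority outcomes, lose at most $\delta$ in overall success probability.

**Contradictory Evidence:** Some assumption of this kind is necessary.

**THEOREM 7.** *(Cycles) For every $p\in(1/2,1)$ and $n\ge3$, there is a set of $O(n^2\log n)$ initial votes of accuracy $p$ under which every object has score $1/n$, yet $\lceil\log_2n\rceil$ adaptive error-free votes find the maximum with probability at least $1-1/n$.*

PROOF. Choose $\nu=O(n\log n)$ with $\beta:=((1-p)/p)^\nu\le1/n!$. For each $i$, give $\nu$ votes to $i$ over $i+1$, with indices taken modulo $n$. All scores are $1/n$ by symmetry.

A ranking that violates $d$ arcs of this cycle has posterior weight proportional to $\beta^d$. Always $d\ge1$, with equality exactly for the $n$ rotations $(r,r+1,\dots,n,1,\dots,r-1)$. The other rankings have total probability at most $n!\beta^2/(n\beta)\le1/n$.

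In the rotation that starts at $r$, an object $j<n$ beats object $n$ exactly when $j\ge r$. Binary search therefore finds $r$. □

## 5. RELATED WORK

The Next Votes Problem, its objective, and the heuristics of Section 3.4 are due to Guo et al. [9]. Procaccia et al. [15] study which set of objects to select from fixed noisy evidence. Work on finding the maximum with noise or in few rounds [2, 6, 17, 18] starts without prior evidence. The closest result to Theorem 2 that we know is the case of no evidence, where the adaptive optimum is exactly $(b+1)/n$ for $b<n$; see Wu [19]. That proof uses the fact that $b$ votes connect at most $b+1$ objects, which gives no bound once the evidence is connected.

Our setting is that of sorting under partial information, introduced by Fredman [8]. Kahn and Saks [12] showed that $O(\log e(P))$ comparisons suffice, and Kahn and Kim [10] found them in polynomial time. Theorem 2 is a counterpart for the maximum with bounded error. Its cost is linear in the number of plausible answers, whereas the cost of sorting is logarithmic.

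Our tools come from the geometry of linear extensions. The order polytope was studied by Stanley [16], and Kahn and Linial [11] applied Brunn–Minkowski to it. Log-concavity and positive correlation on this polytope also appear together in recent work on balanced pairs [1]. Chan and Pak [5] derive the upper bound in Fact 1 from a hyperbolic matrix inequality. The lower bound in Lemma 1 is of that type, and we do not claim it as new. To our knowledge, Theorem 1 and its consequences for vote selection are new.

## 6. CONCLUSION

When earlier comparisons can be trusted and the prior is uniform, the list of winning probabilities is all that a vote selection strategy needs, up to constant factors, given error-free new votes. A knockout among the favorites is near-optimal adaptively, and a staircase among them is near-optimal in one batch.

Three questions remain open. The first is the best constant in place of 6 in Theorem 2. The second is whether one batch of noisy votes admits a constant-factor approximation. The third is whether a version of Theorem 2 holds on average when noisy initial votes are collected on a fixed graph, a case that Theorem 7 does not rule out.
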